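\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\Q{\mathcal{Q}}
\def\eps{\varepsilon}
\def\tilde{\widetilde}
\def\hat{\widehat}

\begin{document}
\title{Maximum principles without concavity for SPDEs driven by the Brownian sheet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the control of a hyperbolic SPDE driven by a Brownian sheet, where the control at a point may use only the noise in the rectangle below that point. The control set need not be convex, and the control may enter the noise coefficient. In the state and in the unconstrained part of the control, the data are $C^2$ with bounded second derivatives and the dynamics are Lipschitz.

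We begin with an adjoint equation that is uniquely solvable on every rectangle.

We then prove a sufficient maximum principle in which concavity is replaced by a comparison with deterministic quadratic problems, and a necessary maximum principle that is strictly stronger than the planar analogue of Peng's. The necessary principle has a converse. Its condition holds if and only if no needle variation of area $\eps$, combined with an adapted correction of size $O(\sqrt\eps)$, gains more than $o(\eps)$. Here the needles take values in compact sets and avoid a set of arbitrarily small area.

Lastly, we treat indefinite linear-quadratic problems with deterministic coefficients, multiplicative noise, and a further nonconvex control acting on separate noise components. For these, both principles are equivalent to global optimality. The link between them is a Riccati equation in the plane.
\end{abstract}

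\section{Introduction}

This paper is about optimality conditions for controlled systems whose noise is a Brownian sheet.

Fix $Z=(T,X)$ with $T,X>0$ and put $R=[0,T]\times[0,X]$. Points $z=(t,x)$ are ordered coordinatewise, $[z,\zeta]$ is the rectangle with corners $z\le\zeta$, and $|D|$ is the area of $D\subset R$. The past and the future of $z$ are
\[
R_z=[0,z],\qquad K_z=[z,Z].
\]
Let $B$ be a $d$-dimensional Brownian sheet on $R$, defined on its canonical space $\Omega$, and let $\F_z$ be the completed $\sigma$-field generated by $B$ on $R_z$.

Agram, \O ksendal, Proske \& Tymoshenko \cite[Theorems 6.4 and 6.7]{AOPT} gave two maximum principles for $\F_z$-adapted controls. The sufficient one assumes that the Hamiltonian $H$ and the terminal reward are concave. The necessary one assumes a convex set of admissible controls and concludes that $\partial H/\partial u=0$. Simple problems already fall outside both.

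\begin{example}[Choosing the noise level]\label{ex1}
Let $V\subset\R$ be compact, $\ell$ continuous and $1+\gamma TX>0$. We choose a noise level $v(z)\in V$ and a drift $w(z)\in\R$, with
\[
Y(z)=y_0+\int_{R_z}w\,d\zeta+\int_{R_z}v\,B(d\zeta),\qquad
J=E\Big[\int_R\big(\ell(v)-\tfrac12w^2\big)dz-\tfrac\gamma2Y(Z)^2\Big].
\]
If $V$ is a single point and $\gamma>0$, this is the linear-quadratic (LQ) problem of \cite{AOPT}. If $V=\{0,1\}$, the control set is not convex. The price of switching on the noise at $z$ then depends on how much of it the drift can cancel in $K_z$.
\end{example}

\begin{example}[Noise proportional to the control]\label{ex2}
For $\sigma,\gamma>0$ let
\[
Y(z)=y_0+\int_{R_z}w\,d\zeta+\sigma\int_{R_z}w\,B(d\zeta),\qquad J=-\tfrac\gamma2E[Y(Z)^2].
\]
This problem is concave, but its Hamiltonian is linear in $w$, so maximising it gives no formula for the control. Every correction creates new noise, which has to be corrected in turn.
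\end{example}

Both examples suggest attaching a quadratic control problem to each future $K_z$. Under the smoothness and growth assumptions (A1)--(A3) below, this leads to the following results.
\begin{enumerate}
\item[(i)] A sufficient maximum principle in which concavity is replaced by a comparison with deterministic quadratic problems on the sets $K_z$ (Theorem \ref{suff}). The concave case is the one where the comparison problems are zero.
\item[(ii)] A necessary maximum principle with no convexity or concavity assumption (Theorem \ref{nec}). It contains the equation $\partial H/\partial u=0$ for unconstrained controls and the planar analogue of Peng's inequality, and it is strictly stronger than the two together. Its condition is \emph{equivalent} to stationarity under needle variations with adapted corrections (Definition \ref{stat}).
\item[(iii)] For the LQ class of Section \ref{LQ}, which has deterministic coefficients, indefinite weights and a nonconvex control on separate noise components, the conditions in (i) and (ii) are each \emph{necessary and sufficient} for global optimality (Theorem \ref{nogap}). Both examples belong to this class and are solved explicitly.
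\end{enumerate}
For general nonlinear problems we do not claim that stationarity implies optimality.

\section{A general formulation}

Let $V$ be a separable metric space, $m\ge0$ and $U=V\times\R^m$. We write $u=(v,w)$ and $|u|=\mathrm{dist}(v,v_0)+|w|$ for a fixed $v_0\in V$. Thus $w$ is the unconstrained part of the control, and $m=0$ allows any separable metric control set. The state $Y=Y_u\in\R^n$ and the performance functional are
\begin{align}
Y(z)&=y_0+\int_{R_z}\alpha(\zeta,Y(\zeta),u(\zeta))\,d\zeta+\int_{R_z}\beta(\zeta,Y(\zeta),u(\zeta))\,B(d\zeta),\label{state}\\
J(u)&=E\Big[\int_Rf(z,Y(z),u(z))\,dz+g(Y(Z))\Big].\notag
\end{align}
The data may be random. They are jointly measurable, and $\alpha,\beta,f$ are $\F_z$-measurable for fixed $(z,y,u)$. We write $\nabla$ for the derivative in $(y,w)$, and $\lesssim$ for an inequality up to a deterministic constant.

\medskip\noindent\textbf{Assumptions.} The following hold throughout.
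\begin{itemize}
\item[(A1)] $\alpha,\beta,f$ are continuous in $(y,u)$ and $C^2$ in $(y,w)$, and $g$ is $C^2$.
\item[(A2)] $\nabla\alpha,\nabla\beta,\nabla^2\alpha,\nabla^2\beta,\nabla^2f$ and $g_{yy}$ are bounded.
\item[(A3)] $|\alpha|+|\beta|+|\nabla f|+|g_y|\lesssim1+|y|+|u|$ and $|f|+|g|\lesssim(1+|y|+|u|)^2$.
\end{itemize}
Let $\mathcal A$ be the set of measurable, $\F_z$-adapted, $U$-valued fields with $E\int_R|u|^8dz<\infty$.

\begin{problem}
Characterise the controls $\hat u\in\mathcal A$ with $J(\hat u)=\sup_{u\in\mathcal A}J(u)$.
\end{problem}

\begin{remark}[Earlier work]
The closest work is \cite{AOPT}. Its conditions involve first derivatives only, whereas we use second derivatives. For its adjoint equation it quotes an existence theorem of Zaidi \& Nualart \cite{ZN}, which needs Lipschitz constants that are small relative to the rectangle. Necessary conditions of Pontryagin type, and tests for singular controls, for stochastic Goursat--Darboux systems are given by Mastaliev \cite{M} and Mansimov \& Mastaliev \cite{MM}.

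Peng \cite{P} found the second-order term that is needed when a nonconvex control enters the noise. For SPDE versions see Fuhrman, Hu \& Tessitore \cite{FHT} and Stannat \& Wessels \cite{SW}. In those papers the control is adapted to a one-parameter filtration. Here the controls at two incomparable points have incomparable information, and $Y(z)$ alone is not a Markov state \cite{AOPT2}.
\end{remark}

\begin{remark}[Sources of the method]
Splitting an LQ problem into one problem on the future of each noise source is an idea from decentralised control of finitely many subsystems with additive noise; see Shah \& Parrilo \cite{SP} and Lamperski \& Lessard \cite{LL}. Replacing part of the noise by an independent copy is the decoupling studied by Geiss \& Ylinen \cite{GY}. We combine the two in order to split problems with random coefficients. Our adjoint equation is modelled on the backward Volterra equations of Yong \cite{Y}. The Riccati equation is solved by the iteration of Kleinman \cite{K}, as used for indefinite problems by Sun, Li \& Yong \cite{SLY}. Accessory problems and calibrations are classical in the calculus of variations.
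\end{remark}

The paper continues as follows.
\begin{itemize}
\item Section 3 collects the stochastic calculus and proves the decomposition lemma.
\item Section 4 solves the adjoint equation.
\item Section 5 proves the two maximum principles.
\item Section 6 treats LQ problems and returns to the examples.
\end{itemize}

\section{Background}

\subsection{Integrals and linear equations}

We use the following notation.
\begin{itemize}
\item $\|\cdot\|_k$ is the norm of $L^k(\Omega)$, $\|\cdot\|_{L^k}$ is that of $L^k(\Omega\times R)$, and $L^k_a$ is the subspace of adapted fields in the latter.
\item $I(a,c)(z)=\int_{R_z}a\,d\zeta+\int_{R_z}c\,B(d\zeta)$.
\item $N[h]=h^\top Nh$ for a symmetric matrix $N$, and $N[y,w]=N[(y,w)]$.
\item A quadratic expression applied to matrices with $d$ columns means the sum over the columns. For example, $\Pi[c]=\sum_jc_j^\top\Pi c_j$.
\end{itemize}
For the stochastic integral we refer to Cairoli \& Walsh \cite{CW}. The simple fields, which are finite sums of terms $\xi1_{(z,z']}$ with $\xi$ bounded and $\F_z$-measurable, are dense in $L^k_a$. For $c\in L^2_a$ we have $E[\int_Rc\,dB\mid\F_z]=\int_{R_z}c\,dB$. The integral is a martingale in $t$, so the Burkholder and Minkowski inequalities give, for $k\ge2$,
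\begin{equation}\label{bdg}
\|I(a,c)(z)\|_k\lesssim\int_{R_z}\|a(\zeta)\|_k\,d\zeta+\Big(\int_{R_z}\|c(\zeta)\|_k^2\,d\zeta\Big)^{1/2}.
\end{equation}

Expanding in an orthonormal basis of $L^2(0,X)$ turns $B$ into countably many Brownian motions in $t$. By It\^o's representation theorem, every square integrable random vector $\xi$ can therefore be written uniquely as
\begin{equation}\label{rep}
\xi=E\xi+\int_R\partial_z\xi\,B(dz),
\end{equation}
where $\partial\xi$ is square integrable and predictable for the one-parameter filtration $(\F_{(t,X)})_t$. If $\xi$ is $\F_\zeta$-measurable, then $\partial_z\xi=0$ for a.e.\ $z\notin R_\zeta$, by the same theorem applied on $R_\zeta$.

\begin{lemma}\label{lin}
Let $k\ge2$, $F\in L^k_a$, and let $A,C$ be bounded adapted fields of linear maps. Then $G=F+I(AG,CG)$ has a unique solution in $L^k_a$, and $\sup_z\|G(z)-F(z)\|_k\lesssim\|F\|_{L^k}$. The constant depends on $A,C$ only through their bounds.
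\end{lemma}

\begin{proof}
By \eqref{bdg}, $\|I(AG,CG)(z)\|_k^k\lesssim\int_{R_z}\|G\|_k^k\,d\zeta$. Hence $G\mapsto I(AG,CG)$ is a contraction for the norm $(\int_Re^{-rt}\|G(z)\|_k^k\,dz)^{1/k}$ when $r$ is large. This gives a unique solution with $\|G\|_{L^k}\lesssim\|F\|_{L^k}$, and the first inequality gives the bound.
\end{proof}

The same contraction shows that \eqref{state} has a unique solution for each $u\in\mathcal A$, and that $\sup_z\|Y(z)\|_8<\infty$.

\subsection{Quadratic problems on the future of a point}\label{future}

Let $A(z):\R^{n+l}\to\R^n$ and $C(z):\R^{n+l}\to\R^{n\times d}$ be bounded adapted fields of linear maps. Let $N\in L^2_a$ and $\Gamma\in L^2(\Omega)$ be symmetric matrices of sizes $n+l$ and $n$. Put
\[
\Q(G,w)=\Gamma[G(Z)]+\int_RN[G,w]\,d\zeta .
\]
For $z\in R$, an $\F_z$-measurable $h\in L^4(\Omega)$ and $W\in L^4_a$, let $G$ solve
\begin{equation}\label{cone}
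G(\zeta)=h+\int_{[z,\zeta]}A(G,W)\,d\eta+\int_{[z,\zeta]}C(G,W)\,B(d\eta),\qquad\zeta\in K_z,
\end{equation}
and define
\[
\Q_z(h,W)=\Gamma[G(Z)]+\int_{K_z}N[G,W]\,d\zeta .
\]
This is the reward when an impulse $h$ at $z$ is answered by the control $W$ on $K_z$.

If $A,N,\Gamma$ are deterministic and bounded and $C=0$, the same formulas define a deterministic functional of $h\in\R^n$ and $W\in L^2(K_z)$. We denote it by $j_z(h,W)$.

Now let $B'$ be a second Brownian sheet, on a copy $\Omega'$ of $\Omega$. On $\Omega\times\Omega'$ we use the filtration of $(B,B')$, and $E$ is the full expectation. The symbols $E'$ and $\partial'$ denote the expectation and the operator in \eqref{rep} acting on $\omega'$ only. The coefficients $A,C,N,\Gamma$ do not depend on $\omega'$.

\begin{lemma}[Decomposition]\label{dec}
Let $h\in\R^n$.
\begin{itemize}
\item[(a)] Let $c,w\in L^4_a$ on $\Omega\times\Omega'$. Suppose that $\zeta\mapsto\partial'_zw(\zeta)$ belongs to $L^4_a$ on $\Omega$ for a.e.\ $(z,\omega')$. If
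\begin{equation}\label{ext}
G(\zeta)=h+I\big(A(G,w),C(G,w)\big)(\zeta)+\int_{R_\zeta}c\,dB',
\end{equation}
then
\[
E\Q(G,w)=E\Q_0(h,E'w)+E\int_R\Q_z(c(z),\partial'_zw)\,dz .
\]
\item[(b)] Let $A,N,\Gamma$ be deterministic and bounded, let $c,w\in L^2_a$ on $\Omega$, and let $G=h+I(A(G,w),c)$. Then
\[
E\Q(G,w)=j_0(h,Ew)+E\int_Rj_z(c(z),\partial_zw)\,dz .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The operators $E'$ and $\partial'$ commute with multiplication by $A$ and $C$. They also commute with $I$. This is clear for simple fields built from terms $\xi(\omega)\xi'(\omega')1_{(z_1,z_2]}$, and it extends to $L^2_a$ by continuity. They map the last term of \eqref{ext} to $0$ and to $c(z)1_{K_z}(\zeta)$, respectively. Moreover, $\partial'_z(G,w)(\zeta)=0$ for $\zeta\notin K_z$, by adaptedness.

Hence $E'G$ solves \eqref{cone} on $K_0$ with data $(h,E'w)$. For a.e.\ $(z,\omega')$, each column of $\partial'_zG$ solves \eqref{cone} on $K_z$ with the corresponding columns of $(c(z),\partial'_zw)$ as data. For fixed $(\omega,\zeta)$, the It\^o isometry on $\Omega'$ gives
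\[
E'\,N[G,w]=N[E'G,E'w]+E'\int_RN[\partial'_zG,\partial'_zw]\,dz,
\]
and likewise for $\Gamma[G(Z)]$. Integrate in $(\omega,\zeta)$. The same identities with $|N|\,\mathrm{Id}$ and $|\Gamma|\,\mathrm{Id}$ show that all the integrals converge absolutely.

(b) Repeat the argument with $\Omega$ replaced by a single point and $C=0$, and rename $B'$ as $B$. Since $N$ and $\Gamma$ are bounded, second moments suffice.
\end{proof}

The simple fields used in this proof satisfy the hypothesis on $w$ in (a), and they are dense in $L^4_a$ on $\Omega\times\Omega'$.

For arbitrary $c,w\in L^4_a$ on $\Omega\times\Omega'$ put $\mathcal S(c,w)=E\Q(G,w)$, where $G$ solves \eqref{ext} with $h=0$. By \eqref{bdg} and Lemma \ref{lin}, $\mathcal S$ is a bounded quadratic form for the norm
\begin{equation}\label{norm}
\|c\|_*+\|w\|_{L^4},\qquad\text{where }\|c\|_*=\Big(\int_R\|c(z)\|_4^2\,dz\Big)^{1/2}.
\end{equation}

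\subsection{Resampling the noise on a small set}

For a Borel set $D\subset R$, define a Brownian sheet on $\Omega\times\Omega'$ by $dB^D=1_{D^c}\,dB+1_D\,dB'$. If $\xi=F(B)$, put $\xi^D=F(B^D)$. This operation preserves joint laws and adaptedness. Approximation by simple fields gives $(\int c\,dB)^D=\int c^D\,dB^D$.

\begin{lemma}\label{swap}
Let $\mathbb B$ be a separable Banach space and $1\le k<\infty$. Then $\|\xi^D-\xi\|_k\to0$ as $|D|\to0$, uniformly for $\xi$ in compact subsets of $L^k(\Omega;\mathbb B)$.
\end{lemma}

\begin{proof}
We have $E|B^D(z)-B(z)|^2\le2d|D|$. So convergence holds for bounded Lipschitz functions of finitely many values of $B$. These are dense, and the linear maps $\xi\mapsto\xi^D-\xi$ have norm at most $2$.
\end{proof}

With $\mathbb B=L^k(R)$, the lemma applies to random fields.

\section{A backward equation in the plane}

Define the Hamiltonian
\[
H(z,y,u,p,q)=f(z,y,u)+p\cdot\alpha(z,y,u)+q\cdot\beta(z,y,u),\qquad p\in\R^n,\ q\in\R^{n\times d}.
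\]
Fix $\hat u=(\hat v,\hat w)\in\mathcal A$ with state $\hat Y$. A hat on a function means evaluation along $(\hat Y,\hat u,p,q)$, or at $\hat Y(Z)$ in the case of $g$. The adjoint equation is
\begin{equation}\label{adj}
p(z)=E\Big[\hat g_y+\int_{K_z}\hat H_y\,d\zeta\,\Big|\,\F_z\Big],\qquad
q(z)=E\Big[\partial_z\Big(\hat g_y+\int_R\hat H_y\,d\zeta\Big)\,\Big|\,\F_z\Big].
\end{equation}
The integral defining $p$ is over $K_z$, whereas \cite{AOPT} integrates over $R\setminus R_z$. With this choice the Hamiltonian needs no nonlocal term, and the rectangle may have any size.

\begin{theorem}[Existence and uniqueness]
For every $Z$ and every $\hat u\in\mathcal A$, equation \eqref{adj} has a unique solution $(p,q)\in L^2_a\times L^2_a$.
\end{theorem}

\begin{proof}
For $\xi\in L^2(\Omega)$ and $\lambda\in L^2_a$, let $p^{\xi,\lambda},q^{\xi,\lambda}$ be the right-hand sides of \eqref{adj} with $(\xi,\lambda)$ in place of $(\hat g_y,\hat H_y)$. For $a,c\in L^2_a$ we have
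\begin{equation}\label{dual}
E\Big[\xi\cdot I(a,c)(Z)+\int_R\lambda\cdot I(a,c)\,d\zeta\Big]=E\int_R\big(p^{\xi,\lambda}\cdot a+q^{\xi,\lambda}\cdot c\big)dz .
\end{equation}
For the terms in $a$ this is Fubini's theorem. For the terms in $c$, use $E[\lambda(\zeta)\cdot\int_{R_\zeta}c\,dB]=E[\lambda(\zeta)\cdot\int_Rc\,dB]$ and then \eqref{rep}.

Let $\mathcal TG=I(\hat\alpha_yG,\hat\beta_yG)$ on $L^2_a$. By \eqref{dual}, its adjoint is $\mathcal T^*\lambda=\hat\alpha_y^*p^{0,\lambda}+\hat\beta_y^*q^{0,\lambda}$. In terms of $\lambda=\hat H_y$, equation \eqref{adj} is therefore equivalent to
\[
(1-\mathcal T^*)\lambda=\hat f_y+\hat\alpha_y^*p^{\hat g_y,0}+\hat\beta_y^*q^{\hat g_y,0}.
\]
By Lemma \ref{lin}, $1-\mathcal T$ has a bounded inverse. Hence so does $1-\mathcal T^*$.
\end{proof}

\section{Maximum principles}

From now on $(p,q)$ solves \eqref{adj}, and we omit it from the arguments of $H$. Define the excess functions
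\begin{align*}
\mathcal E(z,y,u)&=H(z,y,u)-\hat H(z)-\hat H_y(z)\cdot(y-\hat Y(z)),\\
\mathcal E_g(y)&=g(y)-\hat g-\hat g_y\cdot(y-\hat Y(Z)).
\end{align*}
For $u\in\mathcal A$ with state $Y$, put $\tilde Y=Y-\hat Y$, $\tilde\alpha=\alpha(\cdot,Y,u)-\hat\alpha$ and $\tilde\beta=\beta(\cdot,Y,u)-\hat\beta$.

\begin{lemma}\label{incr}
For every $u\in\mathcal A$,
\[
J(u)-J(\hat u)=E\Big[\int_R\mathcal E(z,Y(z),u(z))\,dz+\mathcal E_g(Y(Z))\Big].
\]
\end{lemma}

\begin{proof}
The increment of $f$ equals $H(\cdot,Y,u)-\hat H-p\cdot\tilde\alpha-q\cdot\tilde\beta$. Since $\tilde Y=I(\tilde\alpha,\tilde\beta)$, formula \eqref{dual} gives
\[
E\int_R(p\cdot\tilde\alpha+q\cdot\tilde\beta)\,dz=E\Big[\hat g_y\cdot\tilde Y(Z)+\int_R\hat H_y\cdot\tilde Y\,dz\Big].\qedhere
\]
\end{proof}

\subsection{The sufficient maximum principle}

\begin{definition}
Let $A,N,\Gamma$ be deterministic and bounded, with $j_z$ as in Section \ref{future}. Let $\Pi$ be a bounded Borel function from $R$ to the symmetric $n\times n$ matrices. We call $(N,\Gamma,\Pi)$ a \emph{calibration} for $A$ if
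\[
j_z(h,w)\le\Pi(z)[h]\qquad\text{for all }z\in R,\ h\in\R^n,\ w\in L^2(K_z;\R^l).
\]
\end{definition}

\begin{theorem}[Sufficient maximum principle]\label{suff}
Let $\hat u\in\mathcal A$. Suppose that
\begin{equation}\label{theta}
\alpha(z,y,u)-\hat\alpha(z)=A(z)\big(y-\hat Y(z),\theta(z,y,u)\big),
\end{equation}
where $A$ is deterministic and bounded, and $\theta$ is an $\R^l$-valued random function with $\theta(\cdot,Y_u,u)\in L^2_a$ for all $u\in\mathcal A$. Suppose that for each $\kappa>0$ there is a calibration $(N,\Gamma,\Pi)$ for $A$ such that, for a.e.\ $(z,\omega)$ and all $(y,u)$,
\begin{equation}\label{cal}
\begin{aligned}
\mathcal E(z,y,u)+\tfrac12\Pi(z)[\beta(z,y,u)-\hat\beta(z)]&\le\tfrac12N(z)[y-\hat Y(z),\theta]+\tfrac\kappa2|\theta|^2,\\
\mathcal E_g(y)&\le\tfrac12\Gamma[y-\hat Y(Z)].
\end{aligned}
\end{equation}
Then $\hat u$ is optimal.
\end{theorem}

\begin{proof}
Fix $u\in\mathcal A$ and write $\theta=\theta(\cdot,Y,u)$. Then $\tilde Y=I(A(\tilde Y,\theta),\tilde\beta)$. Lemma \ref{dec}(b) and the calibration inequality give
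\[
E\Q(\tilde Y,\theta)=j_0(0,E\theta)+E\int_Rj_z(\tilde\beta(z),\partial_z\theta)\,dz\le E\int_R\Pi[\tilde\beta]\,dz .
\]
By Lemma \ref{incr} and \eqref{cal},
\[
2\big(J(u)-J(\hat u)\big)\le E\Q(\tilde Y,\theta)-E\int_R\Pi[\tilde\beta]\,dz+\kappa\|\theta\|_{L^2}^2\le\kappa\|\theta\|_{L^2}^2 .
\]
Let $\kappa\to0$.
\end{proof}

\begin{remark}
Condition \eqref{theta} can always be met, with $\theta=\alpha-\hat\alpha$ and $A(y,\theta)=\theta$. Also, $(0,0,0)$ is always a calibration. Suppose, as in \cite{AOPT}, that $U$ is a convex Euclidean set, that $g$ and $H$ are concave, and that $\hat u$ maximises $H(z,\hat Y,\cdot)$. Then $y\mapsto\sup_uH(z,y,u)$ is concave and touches $H(z,\cdot,\hat u)$ from above at $\hat Y$, so its supergradient there is $\hat H_y$. Hence $\mathcal E\le0$ and $\mathcal E_g\le0$, and \eqref{cal} holds with the zero calibration.
\end{remark}

\subsection{The necessary maximum principle and its converse}

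We now use Section \ref{future} with $l=m$ and
\[
A=\nabla\hat\alpha,\qquad C=\nabla\hat\beta,\qquad N=\nabla^2\hat H,\qquad\Gamma=\hat g_{yy}.
\]
Here $|N|\lesssim1+|p|+|q|$, so $N\in L^2_a$. For $h\in\R^{n\times d}$ and $W\in L^4_a(\R^{m\times d})$ put
\[
P_z(h,W)=E[\Q_z(h,W)\mid\F_z].
\]
This is a polynomial of degree at most two in $h$. We take versions of its coefficients that are measurable in $(z,\omega)$. By Lemma \ref{lin}, they depend continuously in $L^1(\Omega)$ on $W$. The formula remains true when an $\F_z$-measurable $h\in L^4(\Omega)$ is substituted on both sides, because $\F_z$-measurable factors pass through the integrals in \eqref{cone}.

For $\varphi=\alpha,\beta,H$, write $\Delta\varphi(z,u)=\varphi(z,\hat Y(z),u)-\hat\varphi(z)$.

\begin{definition}
The control $\hat u$ satisfies the \emph{maximum condition} if, for every $z$ outside a fixed null set and every $W\in L^4_a(\R^{m\times d})$,
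\begin{equation}\label{MC}
\sup_{u\in U}\Big\{\Delta H(z,u)+\tfrac12P_z\big(\Delta\beta(z,u),W\big)\Big\}\le0\qquad\text{a.s.}
\end{equation}
\end{definition}

The case $W=0$ is the planar analogue of Peng's inequality. The maximum condition also implies
\begin{equation}\label{jac}
\hat H_w=0\ \text{ a.e.},\qquad E\Q_0(0,W)\le0\ \text{ for all }W\in L^4_a(\R^m).
\end{equation}
For the first statement, take $W=0$ and $u=(\hat v(z),w)$. The second term in \eqref{MC} is then $O(|w-\hat w(z)|^2)$. For the second statement, take $u=\hat u(z)$, use $\Q_z(0,W)=\Q_0(0,W1_{K_z})$, and let $z\to0$.

\begin{definition}\label{stat}
Let $U_0\subset U$ be compact, $R_0\subset R$ Borel and $M<\infty$. A control $u=(v,w)\in\mathcal A$ is an \emph{$\eps$-variation} of $\hat u$ of type $(U_0,R_0,M)$ if there is a Borel set $D\subset R_0$ with $|D|\le\eps$ such that
\begin{itemize}
\item $u(z)\in U_0\cup\{\hat u(z)\}$ for $z\in D$;
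\item $v=\hat v$ off $D$, and $\tilde w:=1_{D^c}(w-\hat w)$ satisfies $\|\tilde w\|_{L^8}\le M\sqrt\eps$.
\end{itemize}
We call $\hat u$ \emph{stationary} if for every compact $U_0$ and every $\delta>0$ there is a set $R_0$ with $|R\setminus R_0|<\delta$ such that, for every $M$,
\[
J(u)\le J(\hat u)+o(\eps)\qquad\text{as }\eps\to0,
\]
uniformly over the $\eps$-variations of type $(U_0,R_0,M)$.
\end{definition}

An optimal control is stationary, with $R_0=R$.

Given $U_0$, call a compact set $R_0\subset R$ \emph{regular} if the maps
\[
z\mapsto(\Delta\alpha,\Delta\beta)(z,\cdot)\in L^8(\Omega;C(U_0)),\qquad z\mapsto\Delta H(z,\cdot)\in L^1(\Omega;C(U_0))
\]
are defined and continuous on $R_0$. By (A1) and (A3), these maps are defined a.e.\ and are measurable, with values in separable Banach spaces. Lusin's theorem therefore gives regular sets whose complements have arbitrarily small area.

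\begin{lemma}[Expansion]\label{exp}
Let $R_0$ be regular for $U_0$. For an $\eps$-variation $u$ of type $(U_0,R_0,M)$, put $c(z)=1_D(z)\Delta\beta(z,u(z))$. Then $\|c\|_*+\|\tilde w\|_{L^4}=O(\sqrt\eps)$ and
\[
J(u)-J(\hat u)=E\int_R\hat H_w\cdot\tilde w\,dz+E\int_D\Delta H(z,u(z))\,dz+\tfrac12\mathcal S(c^D,\tilde w^D)+o(\eps),
\]
uniformly over these variations.
\end{lemma}

\begin{proof}
\emph{Step 1: the state.} The norm $\|(\Delta\alpha,\Delta\beta)(z,u(z))\|_8$ is bounded on $D$, by regularity, and is $\lesssim\|\tilde w(z)\|_8$ off $D$. This gives the first assertion. By the mean value theorem, $\tilde Y$ solves a linear equation with bounded adapted coefficients and forcing term $I(\Delta\alpha(\cdot,u),\Delta\beta(\cdot,u))$. Let
\[
G=I\big(A(G,\tilde w),\,C(G,\tilde w)+c\big).
\]
Then \eqref{bdg} and Lemma \ref{lin} give
\begin{equation}\label{e1}
\sup_z\big(\|\tilde Y(z)\|_8+\|G(z)\|_8\big)=O(\sqrt\eps).
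\end{equation}
The difference $\tilde Y-G$ solves the linear equation with coefficients $\hat\alpha_y,\hat\beta_y$ and forcing term $I(\rho_1,\rho_2)$, where
\[
\rho_1=\tilde\alpha-A(\tilde Y,\tilde w),\qquad\rho_2=\tilde\beta-C(\tilde Y,\tilde w)-c .
\]
Off $D$ we have $|\rho_1|+|\rho_2|\lesssim|\tilde Y|^2+|\tilde w|^2$. On $D$ we have $\|\rho_1(z)\|_4\lesssim1$ and $|\rho_2|\lesssim|\tilde Y|$. Hence, by \eqref{bdg}, \eqref{e1} and Lemma \ref{lin},
\begin{equation}\label{e2}
\sup_z\|\tilde Y(z)-G(z)\|_4=O(\eps).
\end{equation}

\emph{Step 2: the reward.} Put $\chi=1+|\hat Y|+|\hat u|+|p|+|q|$, which belongs to $L^2_a$. On $D$,
\[
|\mathcal E(z,Y,u)-\Delta H(z,u)|\lesssim\chi|\tilde Y|+|\tilde Y|^2 .
\]
By \eqref{e1}, $\|1_D\tilde Y\|_{L^2}=O(\eps)$, while $\|1_D\chi\|_{L^2}\to0$. So the expected integral of this error over $D$ is $o(\eps)$.

Off $D$, Taylor's formula gives $\mathcal E(z,Y,u)=\hat H_w\cdot\tilde w+\frac12\bar N[\tilde Y,\tilde w]$, where
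\[
\bar N=2\int_0^1(1-r)\nabla^2H\big(z,\hat Y+r\tilde Y,(\hat v,\hat w+r\tilde w)\big)\,dr,\qquad|\bar N|\lesssim\chi .
\]
Along any sequence of variations with $\eps\to0$, the pair $(\tilde Y,\tilde w)$ tends to $0$ in measure. So $\|\bar N-N\|_{L^2}\to0$ by dominated convergence. Also $\|1_DN\|_{L^2}\to0$. Since $\|(\tilde Y,\tilde w)\|_{L^4}^2=O(\eps)$, we may replace $1_{D^c}\bar N$ by $N$ at a cost $o(\eps)$. In the same way, $E\mathcal E_g(Y(Z))=\frac12E\Gamma[\tilde Y(Z)]+o(\eps)$. By \eqref{e1} and \eqref{e2} we may then replace $\tilde Y$ by $G$. Lemma \ref{incr} now gives the claimed formula with $E\Q(G,\tilde w)$ in place of $\mathcal S(c^D,\tilde w^D)$.

\emph{Step 3: resampling.} Let $G'$ solve \eqref{ext} with $h=0$ and data $(c^D,\tilde w^D)$. Since $c^D$ vanishes off $D$ and $\tilde w^D$ vanishes on $D$,
\[
G^D=I\big(A^D(G^D,\tilde w^D),C^D(G^D,\tilde w^D)\big)+\int_{R_\cdot}c^D\,dB'+\int_{R_\cdot\cap D}C^D(G^D,0)\,(dB'-dB).
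\]
Thus $G^D-G'$ solves the linear equation with coefficients $\hat\alpha_y,\hat\beta_y$ and forcing term
\[
I\big((A^D-A)(G^D,\tilde w^D),(C^D-C)(G^D,\tilde w^D)\big)+\int_{R_\cdot\cap D}C^D(G^D,0)\,(dB'-dB).
\]
By Lemma \ref{swap}, $\|A^D-A\|_{L^8}+\|C^D-C\|_{L^8}\to0$. By \eqref{bdg}, \eqref{e1} and H\"older's inequality, the first term is therefore $o(\sqrt\eps)$ and the second is $O(\eps)$, in $\|\cdot\|_4$ and uniformly in $z$. Hence $\sup_z\|G^D(z)-G'(z)\|_4=o(\sqrt\eps)$. Lemma \ref{swap} also gives $N^D\to N$ and $\Gamma^D\to\Gamma$ in $L^2$. Consequently
\[
E\Q(G,\tilde w)=E\Big[\Gamma^D[G^D(Z)]+\int_RN^D[G^D,\tilde w^D]\,dz\Big]=E\Q(G',\tilde w^D)+o(\eps).
\]
The last expectation is $\mathcal S(c^D,\tilde w^D)$.
\end{proof}

After Step 3, the needle is driven by a noise that is independent of the coefficients $A,C,N,\Gamma$. This is what allows us to apply Lemma \ref{dec}(a).

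\begin{theorem}[Necessary maximum principle and its converse]\label{nec}
Assume (A1)--(A3). A control $\hat u\in\mathcal A$ is stationary if and only if it satisfies the maximum condition \eqref{MC}. In particular, every optimal control satisfies \eqref{MC} and \eqref{jac}.
\end{theorem}

\begin{proof}
In Lemma \ref{exp} we may change the arguments of $\mathcal S$ by $o(\sqrt\eps)$ in the norm \eqref{norm}, because $\mathcal S$ is bounded for that norm. We use this in both directions.

\emph{The maximum condition implies stationarity.} Let $R_0$ be regular for $U_0$, and let $u$ be an $\eps$-variation of type $(U_0,R_0,M)$. Define an adapted field $\bar u$ on $\Omega\times\Omega'$ by
\[
\bar u(z)=\begin{cases}u^D(z)&\text{if }z\in D\text{ and }u^D(z)\ne\hat u^D(z),\\ \hat u(z)&\text{otherwise.}\end{cases}
\]
In the first case $\bar u(z)\in U_0$. Therefore, for $\varphi=\beta,H$ and $z\in D$,
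\[
\Big|\big(\Delta\varphi(z,u(z))\big)^D-\Delta\varphi(z,\bar u(z))\Big|\le\big\|(\Delta\varphi(z,\cdot))^D-\Delta\varphi(z,\cdot)\big\|_{C(U_0)} .
\]
By regularity, the families $\{\Delta\varphi(z,\cdot):z\in R_0\}$ are compact in their respective spaces. Lemma \ref{swap} gives
\[
\|c^D-\Delta\beta(\cdot,\bar u)\|_*=o(\sqrt\eps),\qquad E\int_D\Delta H(z,u)\,dz=E\int_R\Delta H(z,\bar u)\,dz+o(\eps).
\]
Choose a simple field $\bar w$ that satisfies the hypothesis of Lemma \ref{dec}(a) and $\|\bar w-\tilde w^D\|_{L^4}\le\eps$. Since $\hat H_w=0$ by \eqref{jac}, Lemmas \ref{exp} and \ref{dec}(a) yield
\begin{align*}
J(u)-J(\hat u)={}&\tfrac12E\Q_0(0,E'\bar w)\\
&+E\int_R\Big\{\Delta H(z,\bar u(z))+\tfrac12\Q_z\big(\Delta\beta(z,\bar u(z)),\partial'_z\bar w\big)\Big\}dz+o(\eps).
\end{align*}
The first term is nonpositive by \eqref{jac}. In the second, fix $(z,\omega')$ outside a null set. Then $\bar u(z)$ is an $\F_z$-measurable random variable on $\Omega$, and $W=\partial'_z\bar w$ is a fixed element of $L^4_a$. By \eqref{MC}, the integrand has nonpositive conditional expectation given $\F_z$. Hence $J(u)\le J(\hat u)+o(\eps)$, uniformly in $u$.

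\emph{Stationarity implies the maximum condition.} First take $D=\emptyset$ and $\tilde w=\pm\sqrt\eps\,W$, with $W$ bounded, adapted and $\R^m$-valued. Lemma \ref{exp} gives $\pm\sqrt\eps\,E\int_R\hat H_w\cdot W\,dz\le O(\eps)$. So $\hat H_w=0$.

Next fix $u_0\in U$ and a bounded adapted $W$ with values in $\R^{m\times d}$. Put
\[
\psi(z)=\Delta H(z,u_0)+\tfrac12P_z(\Delta\beta(z,u_0),W),\qquad e(z)=1_{\{\psi(z)>0\}} .
\]
We claim that $\psi\le0$ a.e. Otherwise there is $\kappa>0$ such that $E\psi^+(z)\ge\kappa$ on a set of positive area. For $U_0=\{u_0\}$ and small $\delta$, the set $R_0$ of Definition \ref{stat} meets this set in positive area. By Lusin's theorem, the intersection contains a regular set $R_1$ of positive area on which $z\mapsto e(z)\in L^8(\Omega)$ is also continuous.

Choose $D\subset R_1$ with $|D|=\eps$. For $z\in D$, let $u(z)=u_0$ if $e(z)=1$, and $u(z)=\hat u(z)$ otherwise. For $z\notin D$, let
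\[
u(z)=\Big(\hat v(z),\ \hat w(z)+W(z)\int_{R_z\cap D}e\,dB\Big).
\]
By \eqref{bdg}, this is an $\eps$-variation with $M$ independent of $\eps$, and $c=1_De\,\Delta\beta(\cdot,u_0)$. We have
\[
\tilde w^D(\zeta)=1_{D^c}(\zeta)W^D(\zeta)\int_{R_\zeta\cap D}e^D\,dB',
\qquad\text{and we put}\qquad
\bar w(\zeta)=W(\zeta)\int_{R_\zeta\cap D}e\,dB' .
\]
Lemma \ref{swap} and continuity on $R_1$ give $\|c^D-c\|_*+\|1_D(e^D-e)\|_*=o(\sqrt\eps)$. Together with $\|1_{D^c}W^D-W\|_{L^8}\to0$ and \eqref{bdg}, this gives $\|\tilde w^D-\bar w\|_{L^4}=o(\sqrt\eps)$. Moreover, $E'\bar w=0$ and $\partial'_z\bar w=1_D(z)e(z)W1_{K_z}$. Lemmas \ref{exp} and \ref{dec}(a) now yield
\begin{align*}
J(u)-J(\hat u)&=E\int_De(z)\Big\{\Delta H(z,u_0)+\tfrac12\Q_z(\Delta\beta(z,u_0),W)\Big\}dz+o(\eps)\\
&=\int_DE\psi^+(z)\,dz+o(\eps)\ \ge\ \kappa\eps+o(\eps).
\end{align*}
This contradicts stationarity and proves the claim.

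Finally, let $u_0$ run through a countable dense subset of $U$, and $W$ through a countable set of bounded fields that is dense in $L^4_a$. By continuity in $u$, \eqref{MC} holds for these $W$ and for all $z$ outside one null set. For such a $z$ and a general $W$, take $W_k\to W$ from the countable set. The coefficients of $P_z(\cdot,W_k)$ converge a.s.\ along a subsequence, so \eqref{MC} passes to the limit.
\end{proof}

\section{Applications}

\subsection{Linear-quadratic problems and a Riccati equation in the plane}\label{LQ}

Consider deterministic data that satisfy (A1)--(A3) and have the form
\begin{equation}\label{lq}
\begin{aligned}
\alpha&=A(z)(y,w),&\beta&=C(z)(y,w)+b(z,v),\\
f&=\tfrac12N(z)[y,w]+\ell(z,v),\qquad&g&=\tfrac12\Gamma[y].
\end{aligned}
\end{equation}
No sign is imposed on $N$ or $\Gamma$, and $b,\ell$ may be nonlinear in $v$. We assume that $v$ acts on separate components of the noise:
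\begin{equation}\label{sep}
\text{for each column $j$, either $C_j\equiv0$ or $b_j$ does not depend on $v$.}
\end{equation}
For these data, $\Q_z$ does not depend on $\hat u$.

For a bounded Borel function $\Pi$ with symmetric matrix values, $h\in\R^n$ and a deterministic $w\in L^2(K_z)$, put
\[
j^\Pi_z(h,w)=\Gamma[y(Z)]+\int_{K_z}\big(N[y,w]+\Pi[C(y,w)]\big)d\zeta,\qquad y(\zeta)=h+\int_{[z,\zeta]}A(y,w)\,d\eta .
\]
The \emph{Riccati equation in the plane} is
\begin{equation}\label{ric}
\Pi(z)[h]=\sup_{w\in L^2(K_z)}j^\Pi_z(h,w),\qquad z\in R,\ h\in\R^n .
\end{equation}
Every bounded solution gives a calibration $(N+\Pi[C\,\cdot\,],\Gamma,\Pi)$ for $A$.

\begin{lemma}\label{riclem}
Suppose that $E\Q_0(0,W)\le-\kappa\|W\|_{L^2}^2$ for some $\kappa>0$ and all $W\in L^4_a(\R^m)$. Then \eqref{ric} has a bounded Borel solution $\Pi$, and the supremum is attained at $w=\Theta(\cdot,z)h$ for a bounded Borel kernel $\Theta$. For each $z$ there are fields $W^h\in L^4_a$, linear in $h$ and depending only on the increments of $B$ in $K_z$, such that $E\Q_z(h,W^h)=\Pi(z)[h]$.
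\end{lemma}

\begin{proof}
\emph{Step 1: the reward of a given kernel.} Let $\Theta(\zeta,z)\in\R^{m\times n}$, $\zeta\ge z$, be any bounded Borel kernel. Let $\Psi(\zeta,z)h$ be the pair $(y,w)(\zeta)$ in the definition of $j_z^\Pi(h,w)$ when $w=\Theta(\cdot,z)h$. The kernel $\Psi$ is bounded. The operator
\[
(\mathcal V_\Theta\Pi)(z)[h]=\int_{K_z}\Pi(\zeta)[C(\zeta)\Psi(\zeta,z)h]\,d\zeta
\]
preserves the order of symmetric matrices. It is a Volterra operator with bounded kernel, so its Neumann series converges in the supremum norm. Hence the linear equation
\[
\Pi(z)[h]=j^\Pi_z(h,\Theta(\cdot,z)h)
\]
has a unique bounded solution, which we call $\Pi_\Theta$.

Fix $z$, $h$ and a bounded deterministic $w$ with state $y$. As in Lemma \ref{lin}, the equation
\begin{equation}\label{volt}
(G,W)(\zeta)=(y,w)(\zeta)+\int_{[z,\zeta]}\Psi(\zeta,\eta)c(\eta)\,B(d\eta),\qquad c=C(G,W),
\end{equation}
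has a unique adapted solution on $K_z$, with moments of all orders. It depends only on the increments of $B$ in $K_z$. Put $W=0$ off $K_z$. By the stochastic Fubini theorem, $G$ solves \eqref{cone} with data $(h,W)$. For $\Pi=\Pi_\Theta$, the It\^o isometry gives
\[
E\Q_z(h,W)+E\int_{K_z}\Pi[c]\,d\zeta=j^\Pi_z(h,w)+E\int_{K_z}j^\Pi_\eta\big(c(\eta),\Theta(\cdot,\eta)c(\eta)\big)\,d\eta .
\]
The two integrals are equal, by the definition of $\Pi_\Theta$. Thus
\begin{equation}\label{real}
E\Q_z(h,W)=j^{\Pi_\Theta}_z(h,w).
\end{equation}
Since $EW=w$, the hypothesis and density give
\begin{equation}\label{coer}
j^{\Pi_\Theta}_0(0,w)\le-\kappa\|w\|^2_{L^2}\qquad\text{for all }w\in L^2(R).
\end{equation}
Now take $w=\Theta(\cdot,z)h$ in \eqref{real}. Expanding the quadratic form and using Lemma \ref{lin}, we get
\begin{equation}\label{upper}
\Pi_\Theta(z)[h]\le M_1\big(|h|^2+|h|\|W\|_{L^2}\big)-\kappa\|W\|_{L^2}^2\le M_2|h|^2,
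\end{equation}
where $M_1,M_2$ do not depend on $\Theta$ or $z$.

\emph{Step 2: the best kernel.} Let $\Pi$ be bounded and satisfy $j^\Pi_0(0,w)\le-\kappa\|w\|_{L^2}^2$. For $w$ vanishing off $K_z$ we can write
\[
j^\Pi_z(h,w)=j^\Pi_z(h,0)+2\langle k_zh,w\rangle+\langle(S+\mathcal K)w,w\rangle .
\]
Here $k_z(\zeta)$ is bounded and Borel in $(z,\zeta)$, $S$ is multiplication by a bounded symmetric matrix function, and $\mathcal K$ is a symmetric integral operator with bounded kernel. Testing with $w$ supported on sets of small area shows that $S\le-\kappa\,\mathrm{Id}$ a.e.

The unique maximiser satisfies $\|w\|_{L^2}\lesssim|h|$ and $Sw=-k_zh-\mathcal Kw$ on $K_z$. Hence $|w|\lesssim|h|$ a.e., uniformly in $z$. For small $\tau>0$, it is the limit of the iterates of the contraction $w\mapsto w+\tau1_{K_z}((S+\mathcal K)w+k_zh)$ on $L^2(K_z)$. It therefore has a jointly Borel version. So the maximiser is $\Theta^\Pi(\cdot,z)h$ for a bounded Borel kernel $\Theta^\Pi$.

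\emph{Step 3: iteration.} Write $\mathcal R\Pi$ for the right-hand side of \eqref{ric}. Put $\Theta_0=0$, $\Pi_k=\Pi_{\Theta_k}$ and $\Theta_{k+1}=\Theta^{\Pi_k}$. This is possible by \eqref{coer}. Then $\Pi_k\le\mathcal R\Pi_k$, and
\[
\Pi_{k+1}=\mathcal R\Pi_k+\mathcal V_{\Theta_{k+1}}(\Pi_{k+1}-\Pi_k).
\]
It follows that $\Pi_{k+1}-\Pi_k=\sum_{i\ge0}\mathcal V_{\Theta_{k+1}}^i(\mathcal R\Pi_k-\Pi_k)\ge0$, and so
\[
\Pi_k\le\mathcal R\Pi_k\le\Pi_{k+1}.
\]
By \eqref{upper}, $\Pi_k$ increases pointwise to a bounded $\Pi$. Then $j_z^{\Pi_k}(h,w)$ increases to $j_z^\Pi(h,w)$. Interchanging the suprema in $k$ and $w$ gives $\mathcal R\Pi=\Pi$. Inequality \eqref{coer} passes to the limit, so Step 2 provides $\Theta=\Theta^\Pi$, and $\Pi=\Pi_\Theta$. Finally, \eqref{volt} and \eqref{real} with $w=\Theta(\cdot,z)h$ provide $W^h$.
\end{proof}

\begin{theorem}[No gap between the two principles]\label{nogap}
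For deterministic data satisfying \eqref{lq} and \eqref{sep}, the following are equivalent for $\hat u\in\mathcal A$:
\begin{itemize}
\item[(a)] $\hat u$ is optimal;
\item[(b)] $\hat u$ satisfies the maximum condition \eqref{MC};
\item[(c)] $\hat u$ satisfies the hypotheses of Theorem \ref{suff}, with $A$ from \eqref{lq} and $\theta=w-\hat w$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorems \ref{suff} and \ref{nec} give (c)$\Rightarrow$(a)$\Rightarrow$(b). Assume (b) and fix $\kappa>0$. By \eqref{jac}, Lemma \ref{riclem} applies with $N$ replaced by $N_\kappa[y,w]=N[y,w]-\kappa|w|^2$. Let $\Pi_\kappa$ and $W^h$ be the objects it provides. For $h\in\R^{n\times d}$, define $W^h$ column by column.

Fix $z$ outside the null set in \eqref{MC}. For deterministic $h',h$, the variable $\Q_z(h',W^h)$ is independent of $\F_z$. So $P_z(h',W^h)$ is a deterministic continuous function of $(h',h)$. Since $N\ge N_\kappa$, we have $P_z(h,W^h)\ge\Pi_\kappa(z)[h]$.

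Almost surely, \eqref{MC} holds for all $W^h$ with rational $h$. Take $u=(v,\hat w(z))$, and let $h$ tend to $\Delta b=b(z,v)-b(z,\hat v(z))$. We obtain, a.s.\ and for all $v$,
\begin{equation}\label{vmax}
\Delta H\big(z,(v,\hat w(z))\big)+\tfrac12\Pi_\kappa(z)[\Delta b]\le0 .
\end{equation}
By $\hat H_w=0$ and \eqref{sep},
\begin{align*}
\mathcal E(z,y,u)&=\Delta H\big(z,(v,\hat w)\big)+\tfrac12N[y-\hat Y,\theta],\\
\Pi_\kappa[\beta(z,y,u)-\hat\beta]&=\Pi_\kappa[\Delta b]+\Pi_\kappa[C(y-\hat Y,\theta)].
\end{align*}
Also $\mathcal E_g(y)=\frac12\Gamma[y-\hat Y(Z)]$. Hence \eqref{vmax} gives \eqref{cal} for the calibration $(N_\kappa+\Pi_\kappa[C\,\cdot\,],\Gamma,\Pi_\kappa)$.
\end{proof}

\begin{remark}
The Riccati equation also applies to rewards that are neither quadratic nor concave. Let $V$ be a single point, let $\alpha,\beta$ be as in \eqref{lq}, and suppose that $\nabla^2f\le N$ and $g_{yy}\le\Gamma$. If \eqref{ric} has a bounded solution, then $\hat u$ is optimal if and only if $\hat H_w=0$. Indeed, necessity is part of Theorem \ref{nec}, and if $\hat H_w=0$ then Taylor's formula gives \eqref{cal}.
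\end{remark}

\begin{theorem}[The optimal control]\label{expl}
In \eqref{lq}, let $V$ be compact, and suppose that $C_j\equiv0$ or $b_j\equiv0$ for each $j$. Let $\Pi$ be a bounded Borel solution of \eqref{ric}, with the supremum attained by a bounded Borel kernel $\Theta$. Let $\Psi$ be the associated kernel from the proof of Lemma \ref{riclem}. Choose a Borel maximiser $\hat v(z)$ of $\ell(z,v)+\frac12\Pi(z)[b(z,v)]$, and let
\[
(\hat Y,\hat w)(\zeta)=\Psi(\zeta,0)y_0+\int_{R_\zeta}\Psi(\zeta,z)\hat\beta(z)\,B(dz),\qquad\hat\beta=C(\hat Y,\hat w)+b(\cdot,\hat v).
\]
Then $\hat u=(\hat v,\hat w)$ is optimal, and
\[
J(\hat u)=\tfrac12\Pi(0)[y_0]+\int_R\max_{v\in V}\Big\{\ell(z,v)+\tfrac12\Pi(z)[b(z,v)]\Big\}dz .
\]
\end{theorem}

\begin{proof}
As for \eqref{volt}, the equation has a unique solution, $\hat u$ is admissible, and $\hat Y$ is its state. For any $u\in\mathcal A$, Lemma \ref{dec}(b) and \eqref{ric} give
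\begin{align*}
2J(u)-2E\int_R\ell\,dz+E\int_R\Pi[C(Y,w)]\,dz&=j^\Pi_0(y_0,Ew)+E\int_Rj^\Pi_z(\beta,\partial_zw)\,dz\\
&\le\Pi(0)[y_0]+E\int_R\Pi[\beta]\,dz .
\end{align*}
Since $\Pi[\beta]=\Pi[C(Y,w)]+\Pi[b]$, the stated value is an upper bound for $J$. For $\hat u$ we have $E\hat w=\Theta(\cdot,0)y_0$ and $\partial_z\hat w=\Theta(\cdot,z)\hat\beta(z)$, so the bound is attained.
\end{proof}

\subsection{Return to the choice of the noise level}

In Example \ref{ex1} we have $C=0$ and $j_z^\Pi(h,w)=-\int_{K_z}w^2-\gamma(h+\int_{K_z}w)^2$. This is strictly concave in $w$, and its maximiser is constant on $K_z$. We find
\[
\Pi(z)=\Theta(\zeta,z)=-\frac{\gamma}{1+\gamma(T-t)(X-x)} .
\]
By Theorem \ref{expl}, an optimal control is
\begin{equation}\label{sol}
\hat v(z)\in\operatorname*{argmax}_{v\in V}\big\{\ell(v)+\tfrac12\Pi(z)v^2\big\},\qquad
\hat w(\zeta)=\Pi(0)y_0+\int_{R_\zeta}\Pi(z)\hat v(z)\,B(dz).
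\end{equation}

\begin{remark}[The maximum condition is strictly stronger than Peng's]
Take $V=\{0,1\}$, $\ell(v)=\mu v$, $y_0=0$ and $\gamma>0$, with
\[
\frac{\gamma}{1+\gamma TX}<2\mu<\gamma .
\]
Along the zero control, the state and the adjoint processes vanish, and $P_z(h,0)=-\gamma h^2$. The expression in \eqref{MC} with $W=0$ is $\mu v-\frac12w^2-\frac\gamma2v^2$, which is negative for all $u\ne0$. Both conditions in \eqref{jac} hold as well.

Nevertheless, \eqref{sol} switches the noise on in the region
\[
(T-t)(X-x)>\frac1{2\mu}-\frac1\gamma ,
\]
which has positive area, and it earns a strictly positive reward. So the zero control is not optimal. By Theorem \ref{nogap}, it violates \eqref{MC}.
\end{remark}

\begin{remark}
Take $V=\{\beta\}$ with $\beta\ne0$, $\ell=0$ and $\gamma>0$. This is the LQ problem of \cite{AOPT}, and by strict concavity \eqref{sol} is its only solution. The Wiener kernels of $\hat Y(\zeta)$ and $\hat w(\zeta)$ are $\beta(1+\Pi(z)|[z,\zeta]|)$ and $\beta\Pi(z)$. Their ratio is $|[z,\zeta]|-|K_z|-1/\gamma$, which is not constant in $z$ when $\zeta$ is an interior point of $R$. So the optimal control is not a deterministic multiple of $\hat Y(\zeta)$. Formula \eqref{sol} thus corrects the pointwise feedback proposed in Section 7.2 of the version of \cite{AOPT} dated 31 December 2023.
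\end{remark}

\subsection{Return to noise proportional to the control}

In Example \ref{ex2} we look for $\Pi=-1/\rho$ with $\rho>0$. By the Cauchy--Schwarz inequality,
\[
\inf_w\Big\{\gamma\Big(h+\int_{K_z}w\,d\zeta\Big)^2+\int_{K_z}\frac{\sigma^2w^2}{\rho}\,d\zeta\Big\}=\frac{h^2}{\gamma^{-1}+\sigma^{-2}\int_{K_z}\rho\,d\zeta}.
\]
So \eqref{ric} reduces to the linear equation $\rho(z)=\gamma^{-1}+\sigma^{-2}\int_{K_z}\rho\,d\zeta$. Its solution and the maximising kernel are
\[
\rho(z)=\frac1\gamma f_0\Big(\frac{|K_z|}{\sigma^2}\Big),\qquad
\Theta(\zeta,z)=-\frac{\rho(\zeta)}{\sigma^2\rho(z)},\qquad\text{where }f_0(r)=\sum_{k\ge0}\frac{r^k}{(k!)^2}.
\]
By Theorem \ref{expl}, the solution of
\[
\hat w(\zeta)=-\frac{\rho(\zeta)}{\sigma^2}\Big(\frac{y_0}{\rho(0)}+\sigma\int_{R_\zeta}\frac{\hat w(z)}{\rho(z)}\,B(dz)\Big)
\]
is an optimal control, and the optimal value is $-\gamma y_0^2/\big(2f_0(TX/\sigma^2)\big)$.

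\end{document}
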